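# Sharp low-rank approximation rates for stochastic elliptic problems with square type and exponential type random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nouy and Soize model an uncertain diffusion tensor through a square or an exponential of a second-order symmetric matrix field. The covariance of this field is prescribed and its chaos coefficients range over a Stiefel manifold. They leave open how well the solutions can be approximated in low rank. We determine the worst mean-square $H^1_0$ error of the best rank-$r$ approximation over this class, all truncation orders being allowed. We consider a smooth bounded domain in dimension $d\ge2$, a nonzero $L^2$ load, and centered fields with identity normalization. For a family of covariances containing the Matérn models of smoothness above $1+d/2$, the error has exact order $1/\log r$ for the exponential type. It has exact order $r^{-1/d}$ for the square type, under conditions on the diagonal map which their example satisfies. The same orders hold for certain covariances with finitely many $C^\infty$ modes (with $d\ge3$ for the exponential type). For these covariances, the Kolmogorov widths of the solution set do not tend to zero.

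### Notations

- $\mathbb S_d$: symmetric $d\times d$ matrices.
- $\mathbb V_m(\mathbb R^N)$: $N\times m$ matrices $[y]$ with $[y]^T[y]=I$.
- $e_j$: coordinate vectors.
- $V=H^1_0(D)$, with $\|v\|_V=\|\nabla v\|_{L^2}$.
- $d_r(\mathcal U)=\inf_{\dim X\le r}\sup_{v\in\mathcal U}\operatorname{dist}_V(v,X)$: Kolmogorov width.
- A random vector is *normalized* if it is centered with identity covariance.
- $c,C$: positive constants. They may depend on the data, but not on the rank $r$, the large parameters $R$ and $T$, or the truncation orders.

## 1. Introduction

To identify a matrix-valued random coefficient from data, one must solve an elliptic problem for many candidate laws of that coefficient. Nouy and Soize [9] propose to approximate the solution map over a whole class of laws, which share the covariance of an underlying field $G$. In [9, Section 4.3] they suggest that regularity of this covariance could give a solution set with rapidly decreasing Kolmogorov widths. They note that a uniform $H^2$ bound would give the rate $r^{-1/d}$, and they leave the quantitative question open. This paper determines how far that program can go.

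Fast rates are known in more restricted settings. For finitely many affine parameters and uniform ellipticity, the widths decrease faster than any power [1]. Cohen, Dahmen, Dolbeault and Somacal [4] remove the bound on the contrast for scalar coefficients that are piecewise constant on a fixed partition. They prove precompactness of the solution set when the coefficient is bounded below, and subexponential rates under a geometric hypothesis. Theirs is the closest earlier work. Dimension-independent rates are known for scalar lognormal fields [3, 5], and parametric regularity is known for uniformly bounded anisotropic fields [7].

Lower bounds are rarer. Bachmayr, Cohen and Dahmen [2] obtain algebraic lower bounds for affine problems with infinitely many parameters, at a rate tied to the decay of the modes. With finitely many parameters, slow decay is usually associated with transport problems [10].

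Let $\mathcal E_r$ be the worst rank-$r$ error over the class, as defined in Section 2. Under the hypotheses stated there, we prove the following.

(i) $\mathcal E_r\le Cr^{-1/d}$ for the square type and $\mathcal E_r\le C/\log r$ for the exponential type, with approximation spaces depending only on the domain (Section 3).

(ii) Both bounds are sharp for Matérn covariances of smoothness above $1+d/2$, for every nonzero load (Sections 4 and 5).

(iii) They remain sharp for suitable covariances with finitely many $C^\infty$ modes, provided $d\ge3$ for the exponential type. In dimension three, 5 and 15 modes suffice, respectively. A chaos of degree $O(\log^5r)$ then attains the lower bounds, and the solution set is not relatively compact (Section 5).

For (i), only second moments of $G$ are available, so the regularity estimate must be linear in a square root of the coefficient. The general estimate of [13] is cubic in the coefficient itself. We obtain a linear one by introducing a weight at the boundary.

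For (ii) and (iii), we construct smooth coefficients for which a fixed amount of the $H^1_0$ norm of the solution lies in a thin layer around a freely movable hyperplane. A layer of width $1/R$ requires a field $G$ of size $R$ for the square type. For the exponential type with $d\geq3$, size $\log R$ is enough.

## 2. The class of random fields and its low-rank error

### 2.1. Square type and exponential type representations

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. Fix $\varepsilon>0$ and $f\in L^2(D)\setminus\{0\}$. For a bounded field $G:D\to\mathbb S_d$, define

$$K(G)=\varepsilon I+L^TL\quad\text{(square type)},\qquad K(G)=\varepsilon I+\exp G\quad\text{(exponential type)}.$$

Here $L$ is upper triangular, with $L_{ij}=G_{ij}$ for $i<j$ and $L_{jj}=s_j(G_{jj})$. These are the representations of [9], with $s_j=\sqrt{h(\cdot;a_j)}$ and normalization $\underline K=I$. We omit a factor $1/(1+\varepsilon)$, which only rescales the solution. For the square type we always assume:

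**(H0)** The functions $s_j$ are positive, increasing and Lipschitz, and $s_1(g)^2\ge cg$ for $g\ge0$.

The example $h^{\rm APM}$ of [9] satisfies (H0). Up to scaling, $s_j$ is then the increasing map from the Gaussian law to a chi law. Comparing tails shows that its continuous derivative tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Let $u[G]\in V$ solve $-\operatorname{div}(K(G)\nabla u)=f$. Since $K\ge\varepsilon I$,

$$\|u[G]\|_V^2+\int_D K(G)\nabla u[G]\cdot\nabla u[G]\le C,\qquad \|u[G]-u[G']\|_V\le C\|K(G)-K(G')\|_{L^\infty}.\tag{1}$$

### 2.2. Hypotheses on the covariance

Fix a covariance operator on $L^2(D;\mathbb S_d)$ of rank $m_\star\le\infty$, with positive eigenvalues $\sigma_i$ and orthonormal eigenfunctions $G_i$. Put

$$G(\theta)=\sum_i\sqrt{\sigma_i}\,\theta_iG_i,\qquad u(\theta)=u[G(\theta)].$$

**(H1)** There is $M$ such that $E\|G(\eta)\|_{W^{1,\infty}}^2\le M^2$ for every finite $m\le m_\star$ and every normalized $\eta$ in $\mathbb R^m$.

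**(H2)** There is an integer $q\ge1$ such that every $G\in C_c^\infty(D;\mathbb S_d)$ equals $G(\theta)$ for some $\theta\in\ell^2$ with $|\theta|\le C\|G\|_{C^q}$.

Hypothesis (H1) holds if $\sum_i\sqrt{\sigma_i}\|G_i\|_{W^{1,\infty}}<\infty$. Since $G(\theta)=E\{(\theta\cdot\eta)G(\eta)\}$, it implies $\|G(\theta)\|_{W^{1,\infty}}\le M|\theta|$. By (1), the map $\theta\mapsto u(\theta)$ is then bounded and continuous on $\ell^2$.

**Example.** Let the entries $G_{ij}$, $i\le j$, be uncorrelated, with a Matérn covariance of smoothness $\nu>1+d/2$. Choose $1+d/2<\nu'<\nu$. Then $E\|G(\eta)\|^2_{H^{\nu'}}=\sum_{i\le m}\sigma_i\|G_i\|^2_{H^{\nu'}}$ is at most the corresponding finite moment of the Gaussian Matérn field. Sobolev embedding gives (H1). The reproducing kernel space $G(\ell^2)$ is $H^{\nu+d/2}(D;\mathbb S_d)$, with equivalent norms [14, Chapter 10], which gives (H2).

### 2.3. Worst-case error over the Stiefel manifolds

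For a random element $U$ of $V$, let

$$\operatorname{err}_r(U)=\inf_{\dim X\le r}\big(E\operatorname{dist}_V(U,X)^2\big)^{1/2}.$$

This is the least error of a sum of $r$ products of a function of $x$ and a random variable. It is 1-Lipschitz in $U$ for the mean-square norm. A lower bound for it applies to $r$-term polynomial expansions, to reduced bases of dimension $r$, and to any tensor format of rank $r$ between $x$ and the other variables.

Let $\Xi$ be a standard Gaussian vector in $\mathbb R^{N_g}$, and let $\Psi(\Xi)\in\mathbb R^N$ collect the first $N$ nonconstant orthonormal Hermite polynomials. The fields of [9] are $G([y]^T\Psi(\Xi))$ with $[y]\in\mathbb V_m(\mathbb R^N)$. We define

$$\mathcal E_r=\sup_{m,N_g,N}\ \sup_{[y]\in\mathbb V_m(\mathbb R^N)}\operatorname{err}_r\big(u([y]^T\Psi(\Xi))\big).$$

**Lemma 1.** *Assume (H1). If $\theta$ is a random element of $\ell^2$ with $|\theta|\le T$, where $T\ge1$, then $\mathcal E_r\ge\operatorname{err}_r(u(\theta))/(2T)$.*

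*Proof.* By truncation and dominated convergence, we may assume $\theta\in\mathbb R^m$. Put $\pi_0=1/(4T^2)$. Let $\eta$ have the law of $\theta$ with probability $\pi_0$, and that of $-\theta$ with probability $\pi_0$. Otherwise let it be centered Gaussian with covariance

$$(I-2\pi_0E\{\theta\theta^T\})/(1-2\pi_0).$$

Then $\eta$ is normalized and $\operatorname{err}_r(u(\eta))\ge\sqrt{\pi_0}\operatorname{err}_r(u(\theta))$.

Realize $\eta$ as a Borel function of one Gaussian variable. Its truncated Hermite expansion $\eta_N$ is centered, with covariance $C_N\to I$. For large $N$, the vector $C_N^{-1/2}\eta_N$ has the form $[y]^T\Psi(\Xi)$ with $[y]\in\mathbb V_m(\mathbb R^N)$. It converges to $\eta$ in mean square, and so do the corresponding solutions. ∎

**Lemma 2.** *Let $(U,\Lambda)$ be a random pair in $V\times V'$ with $\|U\|_V\le C_1$, $\|\Lambda\|_{V'}\le C_1$ and $|\Lambda(U)|\ge c_1$. Suppose $E\{\Lambda(v)^2\}\le\rho\|v\|_V^2$ for every deterministic $v\in V$. Then $\operatorname{err}_r(U)\ge c_1/C_1-\sqrt{r\rho}$.*

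*Proof.* If $P$ is an orthogonal projection of rank at most $r$, then $c_1\le C_1\|U-PU\|_V+C_1\|\Lambda\circ P\|_{V'}$. Summing over an orthonormal basis of its range gives $E\|\Lambda\circ P\|_{V'}^2\le r\rho$. ∎

## 3. Upper bounds

### 3.1. A weighted estimate for second derivatives

Let $\mathcal C=(-2,2)^{d-1}\times(0,2)$ and $\mathcal C'=(-1,1)^{d-1}\times(0,1)$. The first step below is the classical differentiation of a sum of squares; compare [11]. The other two steps control the normal derivative without losing a power of $R$.

**Lemma 3.** *Let $R\ge1$ and $K=B^TB\ge cI$, where $B$ is a possibly rectangular matrix field with $\|B\|_{W^{1,\infty}(\mathcal C)}\le R$. Let $u\in H^2(\mathcal C)$ vanish on $\{x_d=0\}$ and solve $-\operatorname{div}(K\nabla u)=f$, with $\|f\|_{L^2}+\|B\nabla u\|_{L^2}\le1$. Then*

$$\sum_{j<d}\|\nabla\partial_ju\|_{L^2(\mathcal C')}+\|\sqrt{x_d}\,\partial_d^2u\|_{L^2(\mathcal C')}\le CR .$$

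*Proof.* *Step 1.* Since $|\xi|\le C|B\xi|$, we have $|\partial_jK\,\xi\cdot\xi'|\le CR|B\xi||B\xi'|$. The differentiated equation therefore gives

$$\Big|\int K\nabla\partial_ju\cdot\nabla w\Big|\le CR\|B\nabla w\|_{L^2},\qquad w\in H^1_0(\mathcal C).$$

Let $\zeta$ be Lipschitz, with $|\zeta|\le C$, $|B\nabla\zeta|\le CR$ and $\zeta^2\partial_ju\in H^1_0(\mathcal C)$. Take $w=\zeta^2\partial_ju$ and put $Y=\|\zeta B\nabla\partial_ju\|_{L^2}$. We get $Y^2\le CRY+CR^2$, hence

$$\|\zeta B\nabla\partial_ju\|_{L^2}\le CR.\tag{2}$$

Fix a smooth cutoff $\zeta_0$ equal to $1$ on $\mathcal C'$ and vanishing near all faces of $\mathcal C$ except $\{x_d=0\}$. For $j<d$, (2) applies with $\zeta=\zeta_0$ and gives $\|B\nabla\partial_ju\|_{L^2(\mathcal C')}\le CR$.

*Step 2.* Put $\gamma=|Be_d|\ge c$ and $\zeta=\zeta_0\,(2\sqrt{x_d}-\gamma/R)_+$. This function vanishes near $\{x_d=0\}$ and is Lipschitz. Where it is positive,

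$$|B\nabla(2\sqrt{x_d})|=\gamma/\sqrt{x_d}\le2R,\qquad |B\nabla\gamma|/R\le CR .$$

Thus (2) applies with $j=d$. It gives the required bound on $\mathcal C'\cap\{\gamma\le R\sqrt{x_d}\}$, where $\zeta\ge\sqrt{x_d}$.

*Step 3.* Almost everywhere, the equation reads

$$-\gamma^2\partial_d^2u=f+(\operatorname{div}K)\cdot\nabla u+\sum_{j<d}\big(K_{dj}\partial_d\partial_ju+e_j\cdot K\nabla\partial_ju\big).$$

We have $|\operatorname{div}K|\le CR^2$, $|K_{dj}|\le R\gamma$ and $|e_j\cdot K\xi|\le R|B\xi|$. Dividing by $R\gamma$ yields

$$\frac\gamma R|\partial_d^2u|\le C\Big(|f|+R|\nabla u|+\sum_{j<d}|B\nabla\partial_ju|\Big).$$

With Step 1, this gives the bound on $\mathcal C'\cap\{\gamma>R\sqrt{x_d}\}$. ∎

### 3.2. Approximation spaces for the two representations

**Proposition 1.** *There are spaces $X_r\subset V$ with $\dim X_r\le r$, depending only on $D$, such that for $r\ge2$ and every Lipschitz field $G$,*

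$$\operatorname{dist}_V(u[G],X_r)\le C(1+\|G\|_{W^{1,\infty}})\times\begin{cases}r^{-1/d}&\text{(square type)},\\ 1/\log r&\text{(exponential type)}.\end{cases}$$

*Proof.* Suppose $K=B^TB\ge\varepsilon I$ with $\|B\|_{W^{1,\infty}}\le R$ and $R\geq1$. A Lipschitz coefficient, a smooth boundary and an $L^2$ load give $u\in H^2(D)$ [6, Theorem 8.12].

Cover $D$ by finitely many interior cubes and images of $\mathcal C'$ under boundary charts defined on $\mathcal C$. A change of variables preserves the form $B^TB$ and the bounds, up to constants. By Lemma 3, each component $w$ of the gradient in a boundary chart satisfies

$$\int_{\mathcal C'}\Big(\sum_{j<d}(1-x_j^2)|\partial_jw|^2+x_d(1-x_d)|\partial_dw|^2\Big)\le CR^2 .$$

Step 1 gives the analogous bound on interior cubes. Tensor Legendre polynomials of degrees $(n_j)$ diagonalize this quadratic form, with eigenvalues $\sum_j n_j(n_j+1)$. So $w$ is within $CR/n$ in $L^2$ of the polynomials of degree less than $n$ in each variable.

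Transport these polynomials back, and patch them along a fixed measurable partition of $D$. This gives a subspace of $L^2(D;\mathbb R^d)$ of dimension at most $Cn^d$, at distance at most $CR/n$ from $\nabla u$. Its orthogonal projection onto $\nabla V$ defines $X_r$, and

$$\operatorname{dist}_V(u,X_r)\le C\min(1,Rr^{-1/d}).$$

Put $t=\|G\|_{W^{1,\infty}}$. For the square type, let $B$ consist of the blocks $\sqrt\varepsilon I$ and $L$. Then $R\le C(1+t)$ by (H0). For the exponential type, use the blocks $\sqrt\varepsilon I$ and $\exp(G/2)$. Duhamel's formula gives $R\le Ce^t$. Finally, $\min(1,e^tr^{-1/d})\le C(1+t)/\log r$, as one sees by comparing $t$ with $(\log r)/(2d)$. ∎

## 4. Construction of solutions with a movable thin layer

### 4.1. A common reduced problem

We bring both representations to the following form, on an open set $\Omega\subset\mathbb R^k$:

$$\int_\Omega\omega\big[A\nabla\bar u\cdot\nabla w+\mu\,(\ell\cdot\nabla\bar u)(\ell\cdot\nabla w)\big]=\int_\Omega\omega\bar fw,\qquad w\in H^1_0(\Omega),\tag{3}$$

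$$\|\bar u\|_{H^1(\Omega)}+\|\ell\cdot\nabla\bar u\|_{L^2(\Omega)}\le C.\tag{4}$$

Here $A$ is a constant positive definite matrix and $\omega$ is a fixed smooth positive weight. The vector field $\ell$ satisfies $|\ell|\le CR$, and $\mu\to1$ uniformly as $R\to\infty$. We write $K_*=K(0)$. In each case we also define a function $s$ and a closed subspace $V_0\subset V$.

*Square type.* Take $k=d$, $\Omega=D$, $\omega=\mu=1$, $\bar v=v$, $V_0=V$ and $s=s_1$. If only $G_{11}$ and $G_{12}=G_{21}$ are nonzero, then

$$K(G)=A+\ell\otimes\ell,\qquad \ell=s(G_{11})e_1+G_{12}e_2,\qquad A=K_*-s(0)^2e_1\otimes e_1.\tag{5}$$

So (3) holds, and (4) follows from (1).

*Exponential type.* Choose a ball compactly contained in $D$ on which $f$ has nonzero integral. Use cylindrical coordinates $(\varrho,\alpha,x_3,\dots,x_d)$ about its center, with unit angular vector $e_\alpha$. Let $\bar v$ denote the average of $v$ over $\alpha$. It is a function on the meridian half-ball, of dimension $k=d-1$. We identify functions and vector fields on this half-ball with their axisymmetric extensions.

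Choose a box $\Omega$, compactly contained in the open half-ball, on which $\bar f\not\equiv0$. Let $0\le\chi_0\le1$ be smooth, compactly supported in the half-ball, and equal to $1$ on $\Omega$. Put

$$\omega=2\pi\varrho,\qquad A=(1+\varepsilon)I,\qquad s(g)=g,\qquad V_0=\{v\in V:\ \partial_\alpha v=0\text{ on }\{\chi_0>0\}\}.$$

Given $\ell\in C_c^\infty(\Omega;\mathbb R^k)$ with $|\ell|\le CR$, define

$$G=\log(1+R^4)\,\chi_0\,b\otimes b,\qquad b=e_\alpha+R^{-2}\ell.\tag{6}$$

Then

$$K(G)=K_*+\kappa\,b\otimes b,\qquad\kappa=\big((1+R^4)^{\chi_0|b|^2}-1\big)/|b|^2 .$$

Since $\ell\perp e_\alpha$, we have $|b|^2=1+O(R^{-2})$. Hence $\mu:=\kappa/R^4\to1$ uniformly on $\Omega$. The angular average of $b\cdot\nabla u$ is $R^{-2}\ell\cdot\nabla\bar u$. Axisymmetric test functions therefore give (3), and Jensen's inequality applied to (1) gives (4).

Moreover, $\kappa\to\infty$ locally uniformly on $\{\chi_0>0\}$, and $b\to e_\alpha$ uniformly. By (1), every weak limit of these solutions as $R\to\infty$ belongs to $V_0$.

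*Reference solution.* In both cases, let $u_0\in V_0$ be the element for which

$$\mathcal R(w):=\int_Dfw-\int_DK_*\nabla u_0\cdot\nabla w$$

vanishes on $V_0$. By weak compactness,

$$\mathcal R(u[G])\to0\quad\text{as }R\to\infty,\text{ uniformly in }\ell.\tag{7}$$

For the square type, $u_0$ is a nonzero element of $H_0^1(D)$, so $\partial_1u_0\not\equiv0$. For the exponential type, $-\operatorname{div}(\omega A\nabla\bar u_0)=\omega\bar f\not\equiv0$ on $\Omega$. We can therefore number the coordinates of $\Omega$ so that $\partial_1\bar u_0\not\equiv0$.

### 4.2. Definition of the coefficient

In Sections 4.2–4.4 we assume $k\ge2$. Write points of $\Omega$ as $(x',x_2)$, where $x'=(x_1,x_3,\dots,x_k)$. Since $\partial_1\bar u_0\not\equiv0$, after a translation there are an open ball $Q\subset\mathbb R^{k-1}$ with $\overline Q\times\{0\}\subset\Omega$ and a function $\vartheta\in C_c^\infty(Q)$ such that

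$$J:=\int_Q\partial_1\vartheta(x')\,\bar u_0(x',0)\,dx'\ne0.\tag{8}$$

**Lemma 4.** *For every $\tau>0$ there are $v_0\in u_0+H^1_0(\Omega)\subset V_0$, $\phi\in C_c^\infty(Q)$ and $\delta_0>0$ such that $\|v_0-u_0\|_V\le\tau$ and $v_0=\phi(x')$ on $Q\times(-\delta_0,\delta_0)\subset\Omega$.*

*Proof.* Mollify $u_0$ near $\overline Q\times\{0\}$. The set $\partial Q\times\{0\}$ has codimension two, hence zero capacity. A cutoff therefore produces a function $v_1$, arbitrarily close to $u_0$, which is smooth near $\overline Q\times\{0\}$ and zero near $\partial Q\times\{0\}$. Put $\phi=v_1(\cdot,0)|_Q$.

Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Set

$$v_0=v_1+1_Q(x')\,\zeta(x_2/\delta_0)\,(\phi-v_1).$$

For small $\delta_0$, the added term is smooth. Its gradient is bounded independently of $\delta_0$, and its support has measure $O(\delta_0)$. ∎

Choose $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, equal to $1$ on the supports of $\phi$ and $\vartheta$. Let $0<\delta<\delta_0/8$ and $0<\lambda\le1$. Put

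$$\zeta_1=\zeta(x_2/\delta),\quad\zeta_2=\zeta(x_2/(2\delta)),\quad\zeta_3=\zeta(x_2/(4\delta)),\quad S=Q\times(-4\delta,4\delta).$$

Call $\mathbf a=(a_0,a)\in\mathbb R\times\mathbb R^{k-1}$ *admissible* if $|a|\le1$ and $|a_0+a\cdot x'|\le\delta/2$ on $Q$. For admissible $\mathbf a$ and large $R$, set

$$z=x_2-a_0-a\cdot x',\qquad\beta=(A\nabla z\cdot\nabla z)^{1/2},\qquad p=\lambda\sqrt R .$$

Choose $g>0$ with $s(g)=p$, and define

$$\ell=s(g\chi\zeta_1)\,e_1+\chi\zeta_2\,(\beta Rz+pa_1)\,e_2.\tag{9}$$

For the square type this field is realized by (5), with $G_{11}=g\chi\zeta_1$ and $G_{12}=\ell_2$. For the exponential type it is realized by (6). We denote the solution by $u_{\mathbf a}$.

Note that $0\le\ell_1\le p$. Where $\chi=1$ and $|x_2|\le\delta$,

$$\ell=p\,\mathbf t_1+\beta Rz\,e_2,\qquad\mathbf t_1=e_1+a_1e_2,\qquad\mathbf t_1\cdot\nabla z=0.\tag{10}$$

### 4.3. Comparison with the reference solution

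**Lemma 5.** *Given $\tau$ and $v_0$ as in Lemma 4, one can choose $\delta$, then $\lambda$, so that $\|u_{\mathbf a}-u_0\|_V\le C\tau$ for all large $R$ and all admissible $\mathbf a$. The constant $C$ is independent of $\tau$.*

*Proof.* Put $v=v_0-\zeta_3\,\partial_1\phi\,\Phi\in V_0$, where

$$\Phi=\frac p{2\beta R}\log(R^{-2}+z^2)+\frac1{\beta R}\int_0^{x_2}\frac{s(g\zeta(\xi/\delta))-p}{\xi-a_0-a\cdot x'}\,d\xi .$$

The numerator vanishes for $|\xi|\le\delta$. Elsewhere the denominator has modulus at least $\delta/2$. The second term of $\Phi$ is therefore $O_\delta(p/R)$ in $W^{1,\infty}$. On $Q\times(-8\delta,8\delta)$ we obtain

$$\|\Phi\|_{L^2}\le C_\delta\,p/R,\qquad\|\nabla\Phi\|_{L^2}\le C_\delta\,p/\sqrt R=C_\delta\lambda .$$

On $S$,

$$\ell\cdot\nabla v=\partial_1\phi\,(\ell_1-\ell\cdot\nabla\Phi)-\ell_1\Phi\,\partial_1^2\phi .$$

The last term has $L^2$ norm at most $C_{\phi,\delta}\lambda^2$. In the first term we may assume $\chi=1$, and we distinguish two regions.

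- For $|x_2|\le\delta$, (10) gives $\ell_1-\ell\cdot\nabla\Phi=p/(1+R^2z^2)$. Its $L^2$ norm is at most $C\lambda$.
- For $\delta\le|x_2|\le4\delta$, we have $\partial_1\Phi=O_\delta(p/R)$ and $\partial_2\Phi=\ell_1/(\beta Rz)+O_\delta(p/R^3)$. Since $\zeta_1=0$ wherever $\zeta_2\neq1$,
$$\ell_1-\ell\cdot\nabla\Phi=(1-\zeta_2)\ell_1+O_\delta(p^2/R)=(1-\zeta_2)s(0)+O_\delta(\lambda^2).$$

As $|S|\le C\delta$, it follows that

$$\|v-v_0\|_V+\|\nabla v\|_{L^2(S)}+\|\ell\cdot\nabla v\|_{L^2(S)}\le C_\phi\sqrt\delta+C_{\phi,\delta}\lambda.\tag{11}$$

Choose $\delta$, then $\lambda$, so that the right side is at most $\tau$.

Let $w=u_{\mathbf a}-v$ and $\|w\|_K^2=\int_DK\nabla w\cdot\nabla w$. Since $\mathcal R(v)=0$,

$$\|w\|_K^2=\mathcal R(u_{\mathbf a})+\int_DK_*\nabla(u_0-v)\cdot\nabla w-\int_D(K-K_*)\nabla v\cdot\nabla w .$$

For the square type, $K-K_*=1_S\,(\ell\otimes\ell-s(0)^2e_1\otimes e_1)$. For the exponential type, $K-K_*=\kappa\,b\otimes b$, and $\sqrt\kappa\,b\cdot\nabla v=1_S\sqrt\mu\,\ell\cdot\nabla v$ because $v\in V_0$. In both cases, (7) and (11) give $\|w\|_K^2\le o(1)+C\tau\|w\|_K$. The conclusion follows. ∎

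### 4.4. Detection of the layer

Choose $Z\in C_c^\infty(-1,1)$ such that

$$\int\xi^jZ\,d\xi=0\quad(0\le j<k),\qquad\int\frac{Z\,d\xi}{1+\xi^2}=0,\qquad\int\frac{\xi Z\,d\xi}{1+\xi^2}=1 .$$

This is possible because the $k+2$ weights are linearly independent. There is then $W\in C_c^\infty(-1,1)$ with $(1+\xi^2)W'=Z$, and $\int\xi W'\,d\xi=1$. The functionals

$$\Lambda_{\mathbf a}(v)=\sqrt R\int_S\vartheta(x')Z(Rz)\,\partial_2\bar v\,dx$$

are uniformly bounded on $V$.

**Lemma 6.** *One can fix $\tau$, $\delta$, $\lambda$, a cube $\mathcal A\subset\mathbb R^k$ of admissible parameters, and $c_1>0$ such that, for all large $R$,*

$$|\Lambda_{\mathbf a}(u_{\mathbf a})|\ge c_1\quad(\mathbf a\in\mathcal A),\qquad\int_{\mathcal A}\Lambda_{\mathbf a}(v)^2\,d\mathbf a\le CR^{-k}\|v\|_V^2\quad(v\in V).$$

*Proof.* Test (3) with $w=R^{-1/2}\omega^{-1}\vartheta W(Rz)$. Its support has measure $O(1/R)$. On this support, (10) holds and $|\ell|\le C\sqrt R$. Up to errors of $L^2$ norm $O(R^{-1/2})$,

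$$\omega\nabla w=\sqrt R\,\vartheta W'(Rz)\nabla z,\qquad\omega\,\ell\cdot\nabla w=\sqrt R\,\vartheta W'(Rz)\,\beta Rz .$$

Both right sides are bounded in $L^2$, and $\|w\|_{L^2}\to0$. Using (4) and $\mu\to1$, we obtain, uniformly in $\mathbf a$,

$$\sqrt R\int\vartheta W'(Rz)\,(A\nabla z+\beta Rz\,\ell)\cdot\nabla\bar u_{\mathbf a}=o(1).$$

The constant vector $\mathbf t_2=A\nabla z-\beta^2e_2$ satisfies $\mathbf t_2\cdot\nabla z=0$. By (10),

$$A\nabla z+\beta Rz\,\ell=\beta^2(1+R^2z^2)\,e_2+\mathbf t_2+\beta p\,Rz\,\mathbf t_1 .$$

Integration by parts along $\mathbf t_1$ and $\mathbf t_2$ gives

$$\beta^2\Lambda_{\mathbf a}(u_{\mathbf a})=\sqrt R\int W'(Rz)(\mathbf t_2\cdot\nabla\vartheta)\,\bar u_{\mathbf a}+\beta\lambda R\int Rz\,W'(Rz)\,\partial_1\vartheta\,\bar u_{\mathbf a}+o(1).$$

By (4), the traces of $\bar u_{\mathbf a}$ on the level sets of $z$ are bounded in $L^2(Q)$ and are uniformly $\frac12$-Hölder in $z$. The first term is thus $O(R^{-1/2})$, and

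$$\Lambda_{\mathbf a}(u_{\mathbf a})=\frac\lambda\beta\int_Q\partial_1\vartheta(x')\,\bar u_{\mathbf a}(x',a_0+a\cdot x')\,dx'+o(1).$$

The last integral differs from $J$ in (8) by at most $C\|u_{\mathbf a}-u_0\|_V+C|\mathbf a|^{1/2}$, with $C$ independent of $\tau,\delta,\lambda$. Fix a small $\tau$, apply Lemma 5, and then fix a small cube $\mathcal A$ about the origin. The difference is then at most $|J|/2$, which proves the first assertion.

The second assertion is the classical $L^2$ estimate for the Radon transform [8]. A related near-orthogonality of ridge functions is used for widths in [12]. Let $F=1_S\,\vartheta\,\partial_2\bar v$, and define $\Lambda_{\mathbf a}(v)$ for all $\mathbf a\in\mathbb R^k$ by the same integral. Its Fourier transform in $a_0$ is $R^{-1/2}\widehat Z(-\xi/R)\widehat F(-\xi a,\xi)$. Plancherel's identity and the substitution $\xi'=-\xi a$ give

$$\int_{\mathbb R^k}\Lambda_{\mathbf a}(v)^2d\mathbf a=\frac1{2\pi R}\iint|\widehat Z(\xi/R)|^2\,|\xi|^{1-k}\,|\widehat F(\xi',\xi)|^2\,d\xi'd\xi .$$

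The vanishing moments imply $|\widehat Z(\xi)|^2\le C|\xi|^{k-1}$. The right side is therefore at most $CR^{-k}\|F\|_{L^2}^2$. ∎

### 4.5. Families that cannot be approximated in rank $r$

**Proposition 2.** *Assume (H1).*

(i) *There is a finite-dimensional space $\mathcal F\subset C_c^\infty(D;\mathbb S_d)$, depending only on $D$, $f$, $\varepsilon$ and the representation, with*

$$\dim\mathcal F\le d+2\ \ \text{(square type, }d\ge2),\qquad\dim\mathcal F\le\tfrac12(d+2)(d+3)\ \ \text{(exponential type, }d\ge3),$$

*and with the following property. If $\mathcal F\subset G(\ell^2)$, there is $\tau_0>0$ such that for every $r\ge2$ some random element $\theta$ of $\ell^2$ satisfies*

$$\operatorname{err}_r(u(\theta))\ge\tau_0,\qquad|\theta|\le T_r:=\begin{cases}Cr^{1/d}&\text{(square type)},\\ C\log r&\text{(exponential type)}.\end{cases}\tag{12}$$

(ii) *Under (H2), conclusion (12) holds for both types and every $d\ge2$.*

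We take $C$ large enough that $T_r\ge1$.

*Proof.* (i) Take $\mathbf a$ uniform in $\mathcal A$ and $R=C'r^{1/k}$, with $C'$ large. Lemmas 2 and 6 give $\operatorname{err}_r(u_{\mathbf a})\ge\tau_0>0$.

For the square type, let $\mathcal F$ be spanned by $\chi\zeta_1\,e_1\otimes e_1$ and by the products of $\chi\zeta_2\,(e_1\otimes e_2+e_2\otimes e_1)$ with affine functions. By (H0), $g\le Cp^2\le CR$. So $G\in\mathcal F$ has coordinates $O(R)$.

For the exponential type, $b$ is a combination, with bounded coefficients, of $k+3=d+2$ fixed vector fields $b_i$. Let $\mathcal F$ be spanned by the fields $\chi_0(b_i\otimes b_j+b_j\otimes b_i)$. By (6), $G\in\mathcal F$ has coordinates $O(\log R)$.

In both cases the linear map from $G\in\mathcal F$ to $\theta$ is bounded, which proves (12).

(ii) Only the exponential type with $d=2$ remains. There $\Omega$ is an interval, and we use a periodic laminate. Let $F$ be a primitive of $\omega\bar f$. It is nonconstant, so some $\vartheta\in C_c^\infty(\Omega)$ satisfies $\int\vartheta=0$ and $\int\vartheta F\ne0$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on its support.

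For an integer $j$ uniform in $\{n+1,\dots,2n\}$, use (6) with $R=n^q$ and $\ell=\chi(x)\cos jx$. Then $\|G\|_{C^q}\le C\log n$, so $|\theta|\le C\log n$ by (H2). By (3) and (4), the solution $u_j$ satisfies

$$\omega\,(1+\varepsilon+\mu\ell^2)\,\bar u_j'=c_j-F$$

with bounded constants $c_j$. Put $\Lambda_j(v)=\int_\Omega\omega\vartheta\cos(2jx)\,\bar v'\,dx$. As $n\to\infty$, periodic averaging gives, uniformly in $j$,

$$\Lambda_j(u_j)\to-\Big(\frac1\pi\int_0^\pi\frac{\cos2x}{1+\varepsilon+\cos^2x}\,dx\Big)\int_\Omega\vartheta F .$$

The factor in parentheses is negative, because $\cos2x$ has mean zero and the denominator increases strictly with $\cos2x$. The limit is thus nonzero. Bessel's inequality gives $E\{\Lambda_j(v)^2\}\le Cn^{-1}\|v\|_V^2$. Lemma 2, with $n$ a large multiple of $r$, concludes the proof. ∎

## 5. Sharp rates for the parameterized class

### 5.1. Covariances of Matérn type

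**Theorem 1.** *In the setting of Section 2, assume (H1) and (H2), together with (H0) for the square type. Then for every $r\ge2$,*

$$c\,r^{-1/d}\le\mathcal E_r\le C\,r^{-1/d}\quad\text{(square type)},\qquad\frac c{\log r}\le\mathcal E_r\le\frac C{\log r}\quad\text{(exponential type)}.$$

*Moreover, fix a sufficiently small $\tau>0$, and let $r(T)$ be the least $r$ with $d_r(\{u(\theta):|\theta|\le T\})\le\tau$. As $T\to\infty$, $r(T)\asymp T^d$ for the square type and $\log r(T)\asymp T$ for the exponential type.*

*Proof.* The upper bounds follow from Proposition 1 and (H1). The lower bounds on $\mathcal E_r$ follow from Proposition 2(ii) and Lemma 1. If $\tau<\tau_0$, then (12) gives $r(T)>r$ whenever $T_r\le T$, which proves the lower bounds on $r(T)$. ∎

**Remark.** The logarithmic rate is an effect of anisotropy. If $G=gI$, the exponential type coefficient is a scalar $\mathsf k=\varepsilon+e^g$. Then $-\Delta u=f/\mathsf k+\nabla\log\mathsf k\cdot\nabla u$ and $|\nabla\log\mathsf k|\le|\nabla g|$. Hence $\|u\|_{H^2}\le C(1+\|g\|_{W^{1,\infty}})$, and (H1) gives $\mathcal E_r\le Cr^{-1/d}$ when all the modes are isotropic.

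### 5.2. Covariances with finitely many smooth modes

**Theorem 2.** *Consider the square type with (H0) and $d\ge2$, or the exponential type with $d\ge3$. Let the covariance have finite rank $m$, with Lipschitz modes whose span contains the space $\mathcal F$ of Proposition 2. For instance, the modes may be a $C^\infty$ basis of $\mathcal F$.*

(a) *All conclusions of Theorem 1 hold.*

(b) *For every $N_g\ge1$ and $N\ge m$, the solution set*
$$\mathcal U=\{u([y]^T\Psi(\xi)):\ \xi\in\mathbb R^{N_g},\ [y]\in\mathbb V_m(\mathbb R^N)\}$$
*is bounded but not relatively compact in $V$, and $\inf_rd_r(\mathcal U)>0$.*

(c) *The lower bounds on $\mathcal E_r$ remain true when the supremum is restricted to $N_g\le m+d+1$ and to chaos degree at most $C\log^5r$.*

(d) *There is a single normalized random vector $\eta$ in $\mathbb R^m$ (not required to be a finite chaos) such that for all $r\ge3$,*
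$$\operatorname{err}_r(u(\eta))\ge\frac{c\,r^{-1/d}}{\log r}\quad\text{(square type)},\qquad\operatorname{err}_r(u(\eta))\ge\frac c{\log r\,\log\log r}\quad\text{(exponential type)}.$$

*Proof.* (a) Hypothesis (H1) holds. Repeat the proof of Theorem 1 with Proposition 2(i).

(b) By (12), $u(\mathbb R^m)$ is not relatively compact. If $|\theta|=|\Psi(\xi)|$, some $[y]\in\mathbb V_m(\mathbb R^N)$ sends $\theta$ to $\Psi(\xi)$, and then $[y]^T\Psi(\xi)=\theta$. Since $|\Psi|$ takes all sufficiently large values, $\mathcal U$ contains $u(\theta)$ for all $\theta$ outside some closed ball. The image of that ball is compact, so $\mathcal U$ is not relatively compact. A bounded set whose widths tend to zero is relatively compact, whence the last claim.

(c) Let $\theta(\mathbf a)$ be the family used in Proposition 2(i), and let $T=T_r$. By (5), (6) and (9), its coordinates are polynomials of bounded degree in $\mathbf a$ and $\beta$, with coefficients $O(T)$. The function $\beta$ is analytic in $\mathbf a$.

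Write $\Xi=(\Xi_0,\Xi',\Xi'')\in\mathbb R\times\mathbb R^k\times\mathbb R^m$. Generate $\mathbf a$, uniform in $\mathcal A$, by applying the Gaussian distribution function to each coordinate of $\Xi'$ and rescaling. Fix a smooth function $0\le\psi\le1$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, with $|\psi^{(n)}|\le C^n(n!)^2$.

For a small constant $c_2$, define $t$ by $P(\Xi_0\ge t)=c_2T^{-2}$. Then $3\le t\le C\sqrt{\log r}$, and $P(\Xi_0\ge t-1/t)$ is at most an absolute constant times $c_2T^{-2}$. Put

$$\eta=\big[\psi(t\Xi_0-t^2)-\psi(-t\Xi_0-t^2)\big]\theta(\mathbf a)+\psi(\Xi_0)\psi(-\Xi_0)\,H\,\Xi'' .$$

The two terms are centered and have disjoint supports. For small $c_2$, the first has covariance at most $I/2$. A matrix $H$, bounded independently of $r$, therefore makes $\eta$ normalized. On $\{\Xi_0\ge t\}$ we have $\eta=\theta(\mathbf a)$.

In each Gaussian variable, $\|\partial^n\eta\|_{L^2}\le T(Ct)^n(n!)^2$ for $n\geq1$. Differentiating $n$ times multiplies the norm of a Hermite component of degree greater than $n'\ge2n$ in that variable by at least $(n'/2)^{n/2}$. Truncation at degree $n'$ in each variable thus has error at most

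$$CT\big(Ctn^2/\sqrt{n'}\big)^n .$$

Take $n=\lceil C'\log r\rceil$ and $n'=\lceil C''t^2n^4\rceil=O(\log^5r)$. Normalize the truncation as in Lemma 1. For any prescribed exponent $\gamma$, suitable $C'$ and $C''$ give $\tilde\eta=[y]^T\Psi(\Xi)$ with $\|\tilde\eta-\eta\|_{L^2}\le r^{-\gamma}$.

For $|\theta|\le T_r$ and any $\theta'$, (1) gives $\|u(\theta)-u(\theta')\|_V\le r^C|\theta-\theta'|$. Indeed, $\theta\mapsto K(G(\theta))$ is $r^C$-Lipschitz on the ball of radius $T_r+1$, and $u$ is bounded. Restricting to the event $\{\Xi_0\ge t\}$, which is independent of $\mathbf a$, we obtain

$$\operatorname{err}_r(u(\tilde\eta))\ge\tau_0\sqrt{c_2}/T_r-r^{C-\gamma}\ge c/T_r$$

when $\gamma$ is large enough.

(d) For $j\ge1$, let $r_j=2^j$ for the square type and $r_j=2^{2^j}$ for the exponential type. Let $\theta^{(j)}$ satisfy (12) with $r=r_j$. Give each of the laws of $\theta^{(j)}$ and $-\theta^{(j)}$ the weight $1/(8j^2T_{r_j}^2)$. The total weight and the total second moment are below $1/2$. Complete this mixture with a Gaussian law, as in Lemma 1, to obtain a normalized $\eta$. For the least $j$ with $r_j\ge r$, we get $\operatorname{err}_r(u(\eta))\ge\tau_0/(\sqrt8\,jT_{r_j})$, which is the claim. ∎

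## 6. Conclusion

Under the hypotheses of Theorems 1 and 2, the two representations of [9] have very different worst-case complexities. A mean-square accuracy $\tau$ over the whole class requires a rank of order $\tau^{-d}$ for the square type, and a rank exponential in $1/\tau$ for the exponential type. The rate $r^{-1/d}$ mentioned in [9] is thus exact for the first and unattainable for the second. In both cases, spaces built from local polynomials, with no knowledge of the covariance, already have the optimal worst-case order. Smoothness and finite rank of the covariance do not suffice to improve this order, or even to make the solution set relatively compact.

The rates concern a supremum over all chaos orders, or over degrees growing like $\log^5r$ in Theorem 2(c). We have not determined the asymptotic mean-square rate at a fixed chaos order, which may be faster. We also do not know whether finitely many smooth modes give the order $1/\log r$ for the exponential type in dimension two.

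## References

1. M. Bachmayr, A. Cohen, Kolmogorov widths and low-rank approximations of parametric elliptic PDEs, *Math. Comp.* 86 (2017). arXiv:1502.03117.
2. M. Bachmayr, A. Cohen, W. Dahmen, Parametric PDEs: sparse or low-rank approximations?, *IMA J. Numer. Anal.* 38 (2018). arXiv:1607.04444.
3. M. Bachmayr, A. Cohen, R. DeVore, G. Migliorati, Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients, *ESAIM: M2AN* 51 (2017). arXiv:1509.07050.
4. A. Cohen, W. Dahmen, M. Dolbeault, A. Somacal, Reduced order modeling for elliptic problems with high contrast diffusion coefficients, *ESAIM: M2AN* 57 (2023). arXiv:2304.10971.
5. D. Dũng, V. K. Nguyen, C. Schwab, J. Zech, *Analyticity and Sparsity in Uncertainty Quantification for PDEs with Gaussian Random Field Inputs*, Springer, 2023. arXiv:2201.01912.
6. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
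7. H. Harbrecht, M. Peters, M. Schmidlin, Uncertainty quantification for PDEs with anisotropic random diffusion, *SIAM J. Numer. Anal.* 55 (2017). arXiv:1607.05584.
8. F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
9. A. Nouy, C. Soize, Random fields representations for stochastic elliptic boundary value problems and statistical inverse problems, *European J. Appl. Math.* 25 (2014). arXiv:1304.2902.
10. M. Ohlberger, S. Rave, Reduced basis methods: success, limitations and future challenges, *Proceedings of Algoritmy* (2016).
11. O. A. Oleĭnik, E. V. Radkevič, *Second Order Equations with Nonnegative Characteristic Form*, Plenum, 1973.
12. J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024).
13. A. L. Teckentrup, R. Scheichl, M. B. Giles, E. Ullmann, Further analysis of multilevel Monte Carlo methods for elliptic PDEs with random coefficients, *Numer. Math.* 125 (2013). arXiv:1204.3476.
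14. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
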